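\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\p}{\bm{p}}
\newcommand{\f}{\bm{f}}
\newcommand{\tf}{\tilde{\bm{f}}}
\newcommand{\cl}{\bm{l}}
\newcommand{\n}{\bm{n}}
\newcommand{\w}{\bm{w}}
\newcommand{\e}{\bm{e}}
\newcommand{\x}{\bm{x}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\zero}{\bm{0}}

\begin{document}

\title{A Short Proof of the Stability Theorem for the Aerial Suspended Beam with Uncertain Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns a beam carried on elastic cables by two admittance-controlled aerial robots that do not communicate and that use inexact model parameters. Gabellieri, Tognon, Sanalitro, and Franchi classified the stability of its equilibria in five cases. We give a short, self-contained proof that covers all the cases together. First, we find the bounded motions in which both robots stand still. Then, we observe that the equilibria, the minimizers of the energy, and the limit points of solutions all lie on such motions. No preliminary study of the cable potential and no instability theorem is needed, and we also obtain convergence to the equilibrium set from every initial state. As in the original work, the cable forces at equilibrium are assumed nonzero, convergence disregards the uncontrollable rotation of the beam about its own axis, and marginal stability is a property of a continuum of equilibria taken as a set.
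\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{wo} aerial robots that hold a beam by cables can position and orient it without exchanging messages, because each of them feels the other through its own cable. In the usual scheme, both robots run an admittance controller. The leader is attracted to a reference position, while the follower only regulates its cable force. The references are computed from nominal parameters, which are never exact. One therefore needs to know where the beam comes to rest, and whether it stays there.

\subsection{Related Works}
Force-based leader-follower transportation was developed in~\cite{tag17,tag19}. Tognon, Gabellieri, Pallottino, and Franchi~\cite{tog18} analyzed its equilibria and their stability for exact parameters, and identified the role of the internal force in the beam. Other controllers for the same load are studied in~\cite{per20}, by linearization, and in~\cite{goo21}, with geometric methods. The recent work~\cite{fra26} addresses the quasi-static stiffness of a suspended point load.

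The closest work is that of Gabellieri, Tognon, Sanalitro, and Franchi~\cite{gab23}, which treats uncertain parameters. Its Theorem~2 lists the equilibria, and its Theorem~3, the subject of this paper, classifies their stability. We know of no later simplification of its proof, which has four ingredients:
\begin{itemize}
\item a Lyapunov function whose attitude term is chosen case by case;
\item a result from~\cite{tog18} that locates the global minimum of the cable terms (see~\cite{tog21} for the same argument with a single tether, where it leads to global stability);
\item LaSalle's principle, with the determination of the invariant set left to the reader;
\item Chetaev's theorem, for the unstable cases.
\end{itemize}

\subsection{Contributions and Outline}
Our proof rests on one computation, Theorem~\ref{thm:rest}, which describes the bounded motions with both robots at rest. It simplifies the earlier argument as follows:
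\begin{itemize}
\item the energy is not shown beforehand to be positive definite. A minimizer cannot dissipate, so Theorem~\ref{thm:rest} locates it. The same theorem gives the equilibria and the limit points;
\item one energy function serves all five cases;
\item attraction to one equilibrium and instability of the other are read off the same sublevel set.
\end{itemize}
The argument is global and allows the cables to go slack along the way. It assumes nonzero cable forces at equilibrium (Assumption~\ref{as:taut}), and uses the stability notions of Definition~\ref{def:stab}, which disregard axial spin in statements of convergence.

The energy function is not new: up to a constant, and with slack cables accounted for, it is the one used in~\cite{gab23} for nonzero internal force, which builds on~\cite{tog18}. The general ideas are classical too. Stability of an energy minimum goes back to Lagrange and Dirichlet. The limit-point argument is due to Barbashin, Krasovskii, and LaSalle, and its use for instability to Krasovskii~\cite{kra63,las60,kha02}. Our contribution is the shorter route, in which these steps are all proved directly.

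Sec.~\ref{sec:back} recalls the model, Sec.~\ref{sec:eq} finds the equilibria, and Sec.~\ref{sec:stab} proves the stability theorem. Sec.~\ref{sec:concl} concludes, and the Appendix discusses the axial spin.

\section{Background}\label{sec:back}
We use the model of~\cite{gab23}. The canonical basis of $\mathbb{R}^3$ is $\e_1,\e_2,\e_3$, gravity is $-g\e_3$ with $g>0$, and $(a)_+=\max(a,0)$. The index $i$ is $1$ for the leader and $2$ for the follower.

\subsubsection{Load Model}
The beam has mass $m_L>0$, positive-definite inertia $\bm J_L$, center of mass $\p_L$, attitude $\bm R_L\in SO(3)$, and angular velocity $\om$ in the body frame. Its axis is $\n=\bm R_L\e_1$, so that $\dot\n=(\bm R_L\om)\times\n$. Its angular momentum is $\bm h=\bm R_L\bm J_L\om$. The cables are anchored at $\p_L+b_1\n$ and $\p_L-b_2\n$, where $b_i>0$ and $L=b_1+b_2$. Under the cable forces $\f_i$, the Newton--Euler equations in the inertial frame are
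\begin{equation}\label{eq:load}
m_L\ddot\p_L=\f_1+\f_2-m_Lg\e_3,\quad
\dot{\bm h}=\n\times(b_1\f_1-b_2\f_2).
\end{equation}

\subsubsection{Cable Model}
With robot $i$ at $\p_i$, the cable vectors are
\begin{equation}\label{eq:l}
\cl_1=\p_1-\p_L-b_1\n,\qquad \cl_2=\p_2-\p_L+b_2\n.
\end{equation}
Each cable is a unilateral spring of stiffness $k_i>0$ and rest length $l_{0i}>0$:
\[
\f_i=\nabla U_i(\cl_i),\qquad U_i(\cl)=\tfrac12k_i(\norm{\cl}-l_{0i})_+^2 .
\]
Thus $\f_i$ points along $\cl_i$ and has intensity $k_i(\norm{\cl_i}-l_{0i})_+$. A nonzero force is produced by exactly one cable vector, namely
\begin{equation}\label{eq:inv}
\cl_i=\Big(l_{0i}+\frac{\norm{\f_i}}{k_i}\Big)\frac{\f_i}{\norm{\f_i}}.
\end{equation}

\subsubsection{Robot Model and Controller}
The admittance-controlled robots obey
\begin{equation}\label{eq:robots}
\begin{aligned}
\bm M_1\ddot\p_1&=-\bm B_1\dot\p_1-\bm K\p_1-\f_1+\bm\pi_1,\\
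\bm M_2\ddot\p_2&=-\bm B_2\dot\p_2-\f_2+\bm\pi_2,
\end{aligned}
\end{equation}
with $\bm M_i,\bm B_i,\bm K$ symmetric and positive definite. The constant inputs $\bm\pi_i$ are computed from a desired position $\bar\p_L$, a desired axis $\bar\n$, an internal force $t_L\in\mathbb{R}$, and nominal parameters, marked by a hat:
\begin{align*}
\bm\pi_2&=\hat\f_2=(\hat b_1\hat m_Lg/\hat L)\,\e_3-t_L\bar\n,\\
\bm\pi_1&=\bm K\hat\p_1+\hat\f_1,\qquad \hat\f_1=\hat m_Lg\e_3-\hat\f_2 .
\end{align*}
Here $\hat\p_1=\bar\p_L+\hat b_1\bar\n+\hat\cl_1$, and $\hat\cl_1$ is given by~\eqref{eq:inv} with nominal values.

\subsubsection{Closed-loop Model}
The state of \eqref{eq:load}--\eqref{eq:robots} is $\x=(\bm q,\bm v)$, where $\bm q=(\p_1,\p_2,\p_L,\bm R_L)$ and $\bm v=(\dot\p_1,\dot\p_2,\dot\p_L,\om)$. The vector field is locally Lipschitz, even where a cable goes slack. Solutions are therefore unique and depend continuously on the initial state.

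\section{Equilibria under Uncertainty}\label{sec:eq}
Define the constants
\begin{align}
\f_2^{eq}&=\bm\pi_2,\qquad \f_1^{eq}=m_Lg\e_3-\bm\pi_2,\nonumber\\
\p_1^{eq}&=\bm K^{-1}(\bm\pi_1-\f_1^{eq})=\hat\p_1-(m_L-\hat m_L)g\bm K^{-1}\e_3,\nonumber\\
\w&=b_1\f_1^{eq}-b_2\f_2^{eq}=\xi g\e_3+Lt_L\bar\n,\label{eq:w}
\end{align}
where $\xi=b_1m_L-\hat b_1\hat m_LL/\hat L$.

\begin{assum}\label{as:taut}
The forces $\f_1^{eq}$ and $\f_2^{eq}$ are nonzero.
\end{assum}
This is implicit in~\cite{gab23}, whose formulas (7) and (13) divide by the norms of these forces. Let $\cl_i^{eq}$ be the cable vector that~\eqref{eq:inv} assigns to $\f_i^{eq}$. In terms of the errors $\e_R=\p_1-\p_1^{eq}$ and $\tf_i=\f_i-\f_i^{eq}$, the closed loop is
\begin{subequations}\label{eq:cl}
\begin{align}
\bm M_1\ddot\p_1&=-\bm B_1\dot\p_1-\bm K\e_R-\tf_1,\label{eq:a}\\
\bm M_2\ddot\p_2&=-\bm B_2\dot\p_2-\tf_2,\label{eq:b}\\
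m_L\ddot\p_L&=\tf_1+\tf_2,\label{eq:c}\\
\dot{\bm h}&=\n\times(b_1\tf_1-b_2\tf_2+\w).\label{eq:d}
\end{align}
\end{subequations}
By~\eqref{eq:l}, the variables $(\e_R,\cl_1,\cl_2,\bm R_L)$ range freely and determine $\bm q$. Hence the set
\[
\Q_0=\{\bm q:\ \e_R=\zero,\ \cl_1=\cl_1^{eq},\ \cl_2=\cl_2^{eq}\}
\]
contains exactly one configuration for each attitude $\bm R_L$.

\begin{thm}[motions with the robots at rest]\label{thm:rest}
Let Assumption~\ref{as:taut} hold. If a solution is bounded for $t\ge0$ and has $\dot\p_1\equiv\dot\p_2\equiv\zero$, then for all $t\ge0$
\[
\bm q\in\Q_0,\qquad \n\times\w=\zero,\qquad \dot\p_L=\dot\n=\zero .
\]
In particular, the set of equilibrium states is
\[
\X=\{\x:\ \bm q\in\Q_0,\ \n\times\w=\zero,\ \bm v=\zero\}.
\]
\end{thm}
\begin{proof}
If a bounded function on $[0,\infty)$ has a constant derivative, that derivative is zero. We apply this to the two momenta of the beam.

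The error $\e_R$ is constant, and \eqref{eq:a}--\eqref{eq:b} give $\tf_1=-\bm K\e_R$ and $\tf_2=\zero$. By~\eqref{eq:c}, $m_L\dot\p_L$ has the constant derivative $-\bm K\e_R$, so $\e_R=\zero$. Then $\f_i=\f_i^{eq}$, and $\cl_i=\cl_i^{eq}$ by~\eqref{eq:inv}. Both anchoring points $\p_i-\cl_i$ are now fixed, and hence so are $\p_L$ and $\n$. By~\eqref{eq:d}, $\bm h$ has the constant derivative $\n\times\w$, so $\n\times\w=\zero$.

It follows that every equilibrium is in $\X$. Conversely, all right-hand sides of~\eqref{eq:cl} vanish on $\X$.
\end{proof}

This recovers~\cite[Thm.~2]{gab23}. There are two scenarios.

\emph{Scenario 1:} If $\w\ne\zero$, then $\X$ is the union of the two sets
\[
\X^\pm=\{\x\in\X:\ \n=\pm\w/\norm{\w}\}.
\]
Each is a single equilibrium up to a rotation of the beam about its axis. When $t_L=0$ and $\xi\neq0$, we have $\w=\xi g\e_3$, and~\cite{gab23} names the two sets $\X_1$ (for $\n=\e_3$) and $\X_2$ (for $\n=-\e_3$). Thus $(\X_1,\X_2)$ is $(\X^+,\X^-)$ if $\xi>0$, and $(\X^-,\X^+)$ if $\xi<0$.

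\emph{Scenario 2:} If $\w=\zero$, as happens for $t_L=\xi=0$, then every attitude occurs in $\X$.

\section{Stability Analysis}\label{sec:stab}
The cables exert no torque about $\n$, and~\cite{gab23} accordingly describes the attitude by yaw and pitch only. We make this convention explicit. For $\Y\subset\X$, let $\Y_{\rm s}$ be the set of states obtained from those of $\Y$ by replacing $\om=\zero$ with any multiple of $\e_1$, that is, by adding an axial spin.

\begin{defin}\label{def:stab}
A compact set $\Y\subset\X$ is \emph{stable} if, for each neighborhood of $\Y$, all solutions starting close enough to $\Y$ remain in that neighborhood. Otherwise it is \emph{unstable}. A solution \emph{settles on} $\Y$ if its distance from $\Y_{\rm s}$ tends to zero. A stable set on which all nearby solutions settle is \emph{asymptotically stable}. When such a set is a continuum of equilibria with different axes $\n$, so that none of them attracts a neighborhood, we call it a set of \emph{marginally stable} equilibria.
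\end{defin}

The last notion is the one used in the proof of~\cite[Thm.~3]{gab23}. It concerns the set, and asserts neither stability of a single point of the continuum nor convergence to one. The Appendix shows that the spin must be disregarded if $\e_1$ is a principal axis of inertia, and that it tends to zero otherwise.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:taut}, every solution exists for all $t\ge0$ and settles on $\X$. Moreover, in the sense of Definition~\ref{def:stab}:
\begin{itemize}
\item if $\w\ne\zero$, then $\X^+$ is asymptotically stable and $\X^-$ is unstable;
\item if $\w=\zero$, then $\X$ is a set of marginally stable equilibria.
\end{itemize}
In particular, for $t_L=0$, the set $\X_1$ is asymptotically stable and $\X_2$ is unstable if $\xi>0$, the roles are exchanged if $\xi<0$, and the equilibria are marginally stable if $\xi=0$.
\end{thm}

Together with the first item for $t_L\neq0$, the last sentence gives all five claims of~\cite[Thm.~3]{gab23}.

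\begin{proof}
Let $T=\frac12\big(\sum_i\dot\p_i^\top\bm M_i\dot\p_i+m_L\norm{\dot\p_L}^2+\om^\top\bm J_L\om\big)$ be the kinetic energy, and set
\[
V=T+\tfrac12\e_R^\top\bm K\e_R+\sum_i\big(U_i(\cl_i)-\cl_i^\top\f_i^{eq}\big)-\w^\top\n+V_0 .
\]
The constant $V_0$ is chosen so that
\begin{equation}\label{eq:VQ}
V=T-\w^\top\n\quad\text{whenever }\bm q\in\Q_0 .
\end{equation}
Take the scalar products of the four equations~\eqref{eq:cl} with $\dot\p_1$, $\dot\p_2$, $\dot\p_L$, and $\bm R_L\om$, and add them. Using~\eqref{eq:l} and the identity $(\bm R_L\om)^\top(\n\times\bm y)=\bm y^\top\dot\n$, we get
\[
\dot T=-\sum_i\dot\p_i^\top\bm B_i\dot\p_i-\e_R^\top\bm K\dot\e_R-\sum_i\tf_i^\top\dot\cl_i+\w^\top\dot\n .
\]
Therefore
\begin{equation}\label{eq:dV}
\dot V=-\sum_i\dot\p_i^\top\bm B_i\dot\p_i\le0 .
\end{equation}
Since $V$ grows quadratically in $(\bm v,\e_R,\cl_1,\cl_2)$ and $SO(3)$ is compact, the sublevel sets of $V$ are compact. So every solution is bounded and exists for all $t\ge0$.

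Call a state \emph{lossless} if $V$ is constant along the solution that starts from it. On such a solution the robots are at rest, by~\eqref{eq:dV}. As $\dot\n=\zero$ means that $\om$ is a multiple of $\e_1$, Theorem~\ref{thm:rest} gives
\begin{equation}\label{eq:key}
\text{every lossless state lies in }\X_{\rm s}.
\end{equation}

\emph{Stability.} By compactness, $V$ attains its minimum. A minimizer is lossless, because $V$ can neither increase nor decrease from it. Hence it lies in $\X_{\rm s}$, where~\eqref{eq:VQ} holds. The minimum is thus $-\norm{\w}$, and the set of minimizers is $\X^+$ if $\w\ne\zero$ and $\X$ if $\w=\zero$. The sets $\{V\le-\norm{\w}+\epsilon\}$, $\epsilon>0$, are compact, forward-invariant neighborhoods of this set, and they shrink to it as $\epsilon\to0$. So the set of minimizers is stable.

\emph{Convergence.} Along any solution, $V$ decreases to a limit $V_\infty$. Let $\x_*=\lim_k\x(t_k)$ with $t_k\to\infty$. At each time $t\ge0$, the solution from $\x_*$ equals $\lim_k\x(t_k+t)$ and so has energy $V_\infty$. Hence $\x_*$ is lossless. By~\eqref{eq:key} and boundedness, every solution settles on $\X$. This completes the case $\w=\zero$.

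\emph{Attraction and instability.} Let $\w\ne\zero$ and $\Omega=\{V<\norm{\w}\}$. By~\eqref{eq:VQ}, $V\ge\norm{\w}$ on $\X^-_{\rm s}$. A solution starting in $\Omega$ therefore has no limit point there, and settles on $\X^+$. As $\Omega$ is open and contains $\X^+$, this set is asymptotically stable. Again by~\eqref{eq:VQ}, $\Omega$ contains every state with $\bm q\in\Q_0$, $\bm v=\zero$, and $\n\ne-\w/\norm{\w}$. There are such states arbitrarily close to $\X^-$, and from each of them $\n$ tends to $+\w/\norm{\w}$. Hence $\X^-$ is unstable.
\end{proof}

\begin{rmk}
The instability shows in the axis $\n$ itself, so it does not depend on how the spin is treated. From an arbitrarily small tilt, the beam turns end over end.
\end{rmk}

\begin{rmk}
By~\eqref{eq:w}, the stable axis is closer to $\bar\n$ than the unstable one exactly when $Lt_L+\xi g\,\e_3^\top\bar\n>0$. This holds for every $\bar\n$ once $Lt_L>g|\xi|$, in line with the benefit of a stretching internal force found in~\cite{tog18,gab23}.
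\end{rmk}

\section{Conclusions}\label{sec:concl}
For nonzero equilibrium cable forces, the stability classification of~\cite{gab23} follows from the energy balance and from one fact: in a bounded motion with both robots at rest, the beam is at equilibrium up to an axial spin. The same fact shows that every solution settles on the equilibrium set. The uncertain parameters enter the proof only through the constant inputs $\bm\pi_i$, so it applies to any constant inputs that satisfy Assumption~\ref{as:taut}. For the sensitivity analysis and for the numerical and experimental validation, we refer to~\cite{gab23}.

\appendix[The Axial Spin]
Suppose first that $\e_1\times\bm J_L\e_1\ne\zero$. Along a solution from a lossless state, Theorem~\ref{thm:rest} and~\eqref{eq:d} give $\om=s(t)\e_1$ and $\dot{\bm h}=\zero$. In the body frame, the latter reads
\[
\dot s\,\bm J_L\e_1+s^2\,\e_1\times\bm J_L\e_1=\zero .
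\]
The two terms are orthogonal, so $s=0$. Thus~\eqref{eq:key} holds with $\X$ in place of $\X_{\rm s}$, and Theorem~\ref{thm:main} holds with ordinary convergence of the full state to the sets in question.

Suppose instead that $\bm J_L\e_1$ is parallel to $\e_1$. Start from any equilibrium configuration, keep $\p_1,\p_2,\p_L$ fixed, and rotate the beam with $\om=s\e_1$ for a constant $s\ne0$. Then $\n$ and $\bm h$ are constant, so this motion solves~\eqref{eq:cl}. It starts arbitrarily close to the equilibrium when $s$ is small, yet it keeps its spin and passes through every roll angle. In this case no set of equilibria attracts a neighborhood in the full state, and no single equilibrium state is stable. Stability must then be stated for sets, and convergence up to spin, as in Definition~\ref{def:stab}.

\begin{thebibliography}{11}
\bibitem{tag17} A. Tagliabue, M. Kamel, S. Verling, R. Siegwart, and J. Nieto, ``Collaborative transportation using MAVs via passive force control,'' in \emph{IEEE Int. Conf. on Robotics and Automation}, 2017.
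\bibitem{tag19} A. Tagliabue, M. Kamel, R. Siegwart, and J. Nieto, ``Robust collaborative object transportation using multiple MAVs,'' \emph{Int. J. Robotics Research}, vol. 38, no. 9, 2019.
\bibitem{tog18} M. Tognon, C. Gabellieri, L. Pallottino, and A. Franchi, ``Aerial co-manipulation with cables: The role of internal force for equilibria, stability, and passivity,'' \emph{IEEE Robotics and Automation Letters}, vol. 3, no. 3, pp. 2577--2583, 2018.
\bibitem{per20} P. O. Pereira and D. V. Dimarogonas, ``Pose stabilization of a bar tethered to two aerial vehicles,'' \emph{Automatica}, vol. 112, 2020.
\bibitem{goo21} J. R. Goodman and L. J. Colombo, ``Geometric control of two quadrotors carrying a rigid rod with elastic cables,'' arXiv:2104.06155, 2021.
\bibitem{fra26} A. Franchi and A. Afifi, ``Passive Cartesian stiffness in cable-suspended aerial manipulation via movable compliant anchors,'' arXiv:2609.40102, 2026.
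\bibitem{gab23} C. Gabellieri, M. Tognon, D. Sanalitro, and A. Franchi, ``Equilibria, stability, and sensitivity for the aerial suspended beam robotic system subject to parameter uncertainty,'' arXiv:2302.07031, 2023.
\bibitem{tog21} M. Tognon, R. Alami, and B. Siciliano, ``Physical human-robot interaction with a tethered aerial vehicle: Application to a force-based human guiding problem,'' arXiv:2005.06760, 2020.
\bibitem{kra63} N. N. Krasovskii, \emph{Stability of Motion}. Stanford University Press, 1963.
\bibitem{las60} J. P. LaSalle, ``Some extensions of Liapunov's second method,'' \emph{IRE Trans. Circuit Theory}, vol. 7, no. 4, pp. 520--527, 1960.
\bibitem{kha02} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
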